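# Marker-assisted classification without class labels under symmetry: generic identification and smoothed polynomial-time estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When no gold standard exists, a diagnostic rule can be trained against an auxiliary marker that is independent of the features given the unknown class. Two such views do not identify the classes in general. The usual remedies are a parametric model, a third view, or subjects whose class is nearly certain. We show that symmetry of the marker within classes can replace them. Each of $k$ classes may have its own unknown centrally symmetric marker distribution on $\mathbb R^m$, with no moment or separation condition, and the features need only satisfy a rank condition. For all shapes and almost all centres, the joint distribution of features, marker and class can be recovered up to relabeling. If the centres are randomly perturbed on a scale $\rho$, semidefinite programming converts the marker, with high probability, into a class indicator with bias of order $n^{-1/2}$. When $k$ is bounded by a fixed power of $2m$, the sample size and running time are polynomial in the dimensions, $1/\rho$ and the inverse strength of the features. Classification rules can then be trained and evaluated without labels, at a polynomial cost in accuracy. The degree of the polynomial must grow with $\log k/\log m$, even for known normal markers.

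**Keywords:** Gold standard; Latent class model; Nonparametric mixture; Semidefinite programming; Smoothed analysis; Symmetric distribution

## 1 Introduction

A classification rule is ordinarily both fitted and judged on subjects whose class is known. For many disorders there are no such subjects. Wang et al. (2013) proposed to use instead an auxiliary marker $Z$, recorded in the training sample and independent of the features $X$ given the class $D$. They fit a two-component normal mixture to the marker and pass the fit to an EM-type support vector machine, leaving the distribution of $D$ given $X$ unspecified. They examine non-normal markers by simulation, and leave more than two classes, and the validation of a rule without a gold standard, to later work.

Some restriction on the marker is unavoidable, because two conditionally independent views only partially identify a mixture (Hall and Zhou 2003; Henry, Kitamura and Salanié 2014). The nonparametric literature mostly follows two routes. One adds a third independent view, which gives identification, efficient algorithms and risk estimates (Allman, Matias and Rhodes 2009; Anandkumar, Hsu and Kakade 2012; Steinhardt and Liang 2016). The other requires regions or tails in which a single class dominates (Jochmans, Henry and Salanié 2017; Katz-Samuels, Blanchard and Scott 2019; Bonnet-Guerrini et al. 2026). Neither covers correlated markers whose class distributions overlap everywhere.

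Work on shape restrictions is closer to ours. For a scalar variable without features, Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) treat two or three translates of one symmetric distribution. Butucea and Vandekerkhove (2014) express that symmetry through the characteristic function. Chen, Hu and Lewbel (2008) identify two classes from a binary proxy and a scalar outcome, using a vanishing third moment and side conditions. Kanamori, Hirose and Yamamoto (2026) search the affine hull of several observed mixtures for members with a pair of independent coordinates. We share the idea of searching this hull.

Polynomial-time guarantees for a growing number of classes have used much more structure than symmetry. Under random perturbation of the parameters, Bhaskara et al. (2014) learn polynomially many axis-aligned normal components, and Ge, Huang and Kakade (2015) learn $O(\sqrt m)$ general ones. Kalavasis et al. (2026) allow heavy tails, for spherical components with slowly decaying characteristic functions. These algorithms do not need features.

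In this work the marker is only assumed symmetric within each class, and the shapes may be unrelated to one another. Under conditional independence and a rank condition on the features, we prove identification for almost all centres, for any number of classes and even with one scalar marker. For randomly perturbed centres we construct a root-$n$ estimator that needs no starting value. Its sample size and running time are polynomial when the number of classes is polynomial in the number of markers. The main step is to show that, although symmetry is not a convex constraint, a convex relaxation of degree four recovers the simplex spanned by the unknown class distributions.

## 2 Methodology

### 2.1 Model framework and assumptions

Let $D\in\{1,\dots,k\}$, $k\ge2$, and $Z\in\mathbb R^m$, and let $X$ take values in any measurable space. We observe $n$ independent copies of $(X,Z)$. Write $F_j$ for the law of $Z$ given $D=j$, $e_j$ for a unit coordinate vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\sigma_k$ for the $k$th singular value. We assume the following.

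- **(c.1)** $X$ and $Z$ are independent given $D$.
- **(c.2)** $F_j$ is symmetric about a point $\mu_j$, so its characteristic function is $e^{it\cdot\mu_j}\phi_j(t)$ with $\phi_j$ real. The units are such that $\phi_j(t)\ge1/2$ for $\|t\|_1\le1$.
- **(c.3)** For a given map $\psi$ into the unit ball of $\mathbb R^p$, the matrix $M$ with columns $E\{\psi(X)I(D=j)\}$ has $\sigma_k(M)\ge\tau>0$.

We call $\mu_j$ the *centre* and $\phi_j$ the *shape* of class $j$. The normalization in (c.2) can always be met by dividing $Z$ by a constant. It holds, for example, if each coordinate has variance at most one in each class. With two classes, a map satisfying (c.3) exists exactly when $X$ is not independent of $D$.

The finite-sample results use one more condition.

- **(c.4)** With the shapes held fixed, $\mu=(\mu_1,\dots,\mu_k)$ is drawn once, uniformly from an axis-parallel cube of side $\rho\le1$ in $\mathbb R^{mk}$.

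The cube is unknown and may lie anywhere. A statement that is highly probable under (c.4) therefore holds for most centres near any given configuration.

### 2.2 Symmetry as a set of cubic equations

By (c.1), for every measurable set $B$,
$$\Pr(X\in B,\,Z\in\cdot)=\sum_j\Pr(X\in B,\,D=j)\,F_j. \tag{1}$$
By (c.3), the coefficient vectors in (1) span $\mathbb R^k$. The data thus reveal the span of the $F_j$, and the task is to locate the $F_j$ within it.

For $w\in\mathbb R^k$ define
$$\chi_w(t)=\sum_jw_je^{it\cdot\mu_j}\phi_j(t),\qquad Q_t(w)=\operatorname{Im}\{\chi_w(t)^2\,\overline{\chi_w(2t)}\}.$$
The product in braces is a value of the bispectrum, a classical translation invariant. If $\sum_jw_jF_j$ is symmetric about any point, then $Q_t(w)=0$ for all $t$.

We use these equations on a finite set $\mathcal T$ of frequencies. Put $N=7k^3$.

**Design I.** Take $\mathcal T=\{\omega5^le_1:0\le l\le k^3\}$ with $\omega=5^{-k^3}/2$. This is available for every $m$.

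**Design II.** Suppose that $\binom{\lfloor m/8\rfloor}{d}\ge N^4$ for some $d$, and let $d$ be the least such integer. Form two disjoint groups of coordinates. Each consists of a single coordinate $j_0$ and three disjoint blocks $J_1,J_2,J_3$ of $\lfloor m/8\rfloor$ further coordinates. Let $\mathcal A_r$ be a set of 0–1 vectors with exactly $d$ ones, all in $J_r$, where $|\mathcal A_1|=N^4$, $|\mathcal A_2|=N^2$ and $|\mathcal A_3|=N$. Each group contributes the frequencies
$$t=\omega(5^le_{j_0}+\alpha_1+\alpha_2+\alpha_3),\qquad l\in\{0,1,2\},\quad\alpha_r\in\mathcal A_r,\quad\omega=\frac1{50+6d}. \tag{2}$$

The estimator uses Design II whenever it is available. In both designs $\|t\|_1\le1/2$ and $|\mathcal T|\le6N^7$.

### 2.3 Surrogate labels via semidefinite programming

Let $h(z)\in\mathbb R^q$, $q=4|\mathcal T|+1$, list the constant 1 and the real and imaginary parts of $e^{it\cdot z}$ and $e^{2it\cdot z}$ for $t\in\mathcal T$. For $y\in\mathbb R^q$, denote the corresponding entries by $y_0\in\mathbb R$ and $y[t],y[2t]\in\mathbb C$, and put $P_t(y)=\operatorname{Im}(y[t]^2\,\overline{y[2t]})$. If $H$ has columns $E\{h(Z)\mid D=j\}$, then $P_t(Hw)=Q_t(w)$.

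The inputs are $k$, $\psi$, $\tau$ and a level $\eta\in(0,1/4]$. Set $\varepsilon=2\tau^{-1}\{q/(n\eta)\}^{1/2}$.

**(Subspace step)** Let $U$ hold the $k$ leading left singular vectors of $\widehat W=n^{-1}\sum_ih(Z_i)\psi(X_i)^T$.

**(Relaxation step)** Consider linear functionals $L$ on the real polynomials of degree at most four in $x\in\mathbb R^k$. Require
$$L(1)=1,\qquad L(\|x\|^4)\le q^2,\qquad L(G^2)\ge0\ \text{ whenever }\deg G\le2, \tag{3}$$
and
$$|L(x^\beta G)|\le7q^2\varepsilon\quad\text{for } G=(Ux)_0-1\ \text{ and for }\ G=P_t(Ux),\ t\in\mathcal T, \tag{4}$$
for all monomials $x^\beta$ with $\deg(x^\beta G)\le4$. Let $\mathcal K\subset\mathbb R^k$ be the set of resulting vectors $L(x)$. This is a moment relaxation in the sense of Lasserre (2001).

**(Vertex step)** For $r=1,\dots,k$, project a new standard normal vector onto the orthogonal complement of $\hat v_1,\dots,\hat v_{r-1}$, and call the result $\xi$. Let $\hat v_r$ maximize $|\xi\cdot x|$ over $\mathcal K$, which takes two semidefinite programs. This search follows Nascimento and Bioucas-Dias (2005).

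With $\widehat A=(\hat v_1,\dots,\hat v_k)$, the output is the *surrogate label*
$$\widehat Y(z)=\widehat A^{-1}U^Th(z)\in\mathbb R^k.$$

It can be used on a second sample of size $n$ in two ways. First, as in learning with known label noise (Natarajan et al. 2013), the risk $R(g)=E\,\ell\{g(X),D\}$ of a rule $g$ is estimated by
$$\widehat R(g)=n^{-1}\sum_i\sum_j\widehat Y_j(Z_i)\,\ell\{g(X_i),j\}.$$
Second, one can draw a synthetic label $\widetilde D$ with
$$\Pr(\widetilde D=j\mid X,Z)=\frac1k+\theta\Big\{\widehat Y_j(Z)-\frac1k\sum_l\widehat Y_l(Z)\Big\},\qquad\theta=\frac1{2k\sqrt q\,\|\widehat A^{-1}\|}, \tag{5}$$
and give the pairs $(X_i,\widetilde D_i)$ to any supervised method, such as a support vector machine.

## 3 Theoretical Properties

All proofs are in the appendix. We begin with identification. For fixed shapes, call $\mu$ *regular* if the $F_j$ are linearly independent and the only symmetric signed measures $\sum_jw_jF_j$ with $\sum_jw_j=1$ are the $F_j$ themselves and the averages $(F_a+F_b)/2$ with $\phi_a=\phi_b$. Such averages are always symmetric.

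**Theorem 1**—Assume (c.1)–(c.3), with any $k\ge2$ and $m\ge1$.

- **a.** For every choice of shapes, Lebesgue-almost every $\mu$ is regular.
- **b.** If every $\phi_j$ is positive on $\mathbb R^m$, then $\mu$ is regular provided $\sum_j\nu_j\mu_j\ne0$ for all nonzero $\nu\in\mathbb Z^k$ with $\sum_j\nu_j=0$.
- **c.** Two models with regular centres and the same law of $(X,Z)$ have the same law of $(X,Z,D)$, up to relabeling. If the first has pairwise different shapes, the second may be any $k$-class model with (c.1) and symmetric marker distributions.

Part b covers normal, Laplace, logistic and $t$ shapes, in any combination. For two classes its condition is just $\mu_1\ne\mu_2$, so it includes the model of Wang et al. (2013) whenever the features are informative.

For general shapes, some centres must be excluded. The uniform law on $[0,3]$ is a mixture of those on $[0,1]$ and $[1,3]$. Hence the classes $U[0,3]$ and $U[1,3]$ can be replaced by $U[0,1]$ and $U[1,3]$, with $\Pr(D=1\mid X)$ divided by three, without changing the data.

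The next theorem is our main result. Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 2**—Assume (c.1)–(c.4). There is a finite $\kappa=\kappa(k,m)\ge1$ with the following property. Put
$$\Lambda=\frac1\tau\Big(\frac k{\rho\eta}\Big)^{\kappa}.$$
If $n\ge\Lambda^C$, then with probability at least $1-3\eta$ over the centres, the sample and the vertex step, and after a relabeling,
$$\sup_z\|\widehat Y(z)\|\le\sqrt q\,\|\widehat A^{-1}\|\le\Lambda^C,\qquad\max_j\Big\|\int\widehat Y\,dF_j-e_j\Big\|\le\frac{\Lambda^C}{\sqrt n}. \tag{6}$$
Under Design II, $\kappa\le Cd$. For each fixed $c_0$, $\kappa$ is bounded over all $(k,m)$ with $k\le(2m)^{c_0}$. The procedure takes a number of real arithmetic operations polynomial in $n,k,m,p$, counting an evaluation of $\psi$ or of a sine as one operation.

The bounds are uniform over the shapes and over the position of the cube. They depend on the law of $(X,D)$ only through $\tau$. In particular, $k$ may far exceed $m$, and all the marker distributions may nearly coincide.

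We now turn to classification. Let $\mathcal G$ be a countable class of rules and $\ell$ a loss with values in $[0,1]$. With independent random signs $s_i$, put
$$\mathfrak R_n=\max_jE\sup_{g\in\mathcal G}\Big|n^{-1}\sum_is_i\,\ell\{g(X_i),j\}\Big|.$$
Let $\mathcal E(g)$ be the misclassification probability of a classifier $g$ minus that of the Bayes rule. Define $\widetilde{\mathcal E}(g)$ likewise with $\widetilde D$ in place of $D$.

**Theorem 3**—Under the conditions of Theorem 2, and conditionally on any centres and output satisfying (6):

- **a.** $E\sup_{g\in\mathcal G}|\widehat R(g)-R(g)|\le\Lambda^C(\mathfrak R_n+n^{-1/2})$.
- **b.** Every classifier satisfies $\mathcal E(g)\le\Lambda^C\{\widetilde{\mathcal E}(g)+n^{-1/2}\}$.

For a single rule, part a gives root-$n$ estimates of all probabilities $\Pr\{g(X)=a,D=b\}$, and so of sensitivity, specificity and prevalence. Part b transfers any guarantee that a supervised method has for the synthetic labels to the true classes.

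Finally, an exponent growing with $k$ cannot be avoided, even when the marker distributions are known.

**Theorem 4**—Let $F_j=N(\mu_j,I)$ be known, with $\|\mu_j\|\le r\le1$, and let $d_0\ge1$ satisfy $\binom{m+d_0-1}{m}<k$. There are two models satisfying (c.1)–(c.3), with $\tau=1/(2k)$, such that any classifier trained on $n\le r^{-d_0}$ observations has expected excess risk at least $1/(8k^2)$ under one of them.

For the cube $[0,\rho]^{mk}$ with $\rho\le m^{-1/2}$ we may take $r=\rho\sqrt m$. If $k=m^{c_0}$ with $c_0$ an integer and $m$ large, Theorem 4 applies with $d_0=\lceil c_0/2\rceil$, while Design II has $d\le13c_0$. The exponent of $1/\rho$ in Theorem 2 is then optimal up to an absolute factor. For $m=1$ we may take $d_0=k-1$, so no polynomial bound holds for all $k$ and $m$.

## 4 Discussion

Under conditional independence and a rank condition, the features determine the span of the marker distributions, and for generic centres symmetry locates the classes within that span. The normal model can therefore be dropped, many classes can be handled, and the fitted rule can be validated without a gold standard. Attaching clinical names to the recovered classes still requires outside knowledge, such as which class has the larger marker values.

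The results are theoretical. The absolute exponents are large, we have not tried to reduce them, and we report no numerical study. Three questions remain: the sharp dependence on $\rho$ and $\tau$, what can be recovered when the features have rank below $k$, and how far (c.1) can be weakened.

## References

Allman ES, Matias C, Rhodes JA. Identifiability of parameters in latent structure models with many observed variables. Annals of Statistics. 2009; 37:3099–3132.

Anandkumar A, Hsu D, Kakade SM. A method of moments for mixture models and hidden Markov models. Conference on Learning Theory. 2012.

Bhaskara A, Charikar M, Moitra A, Vijayaraghavan A. Smoothed analysis of tensor decompositions. Symposium on Theory of Computing. 2014.

Bonnet-Guerrini R, Ioannou-Nikolaides J, Petersen T, Piuri V. Multiclass classification without labels via posterior simplex geometry. 2026. arXiv:2607.24943.

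Bordes L, Mottelet S, Vandekerkhove P. Semiparametric estimation of a two-component mixture model. Annals of Statistics. 2006; 34:1204–1232.

Butucea C, Vandekerkhove P. Semiparametric mixtures of symmetric distributions. Scandinavian Journal of Statistics. 2014; 41:227–239.

Chen X, Hu Y, Lewbel A. Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. Economics Letters. 2008; 100:381–384.

Ge R, Huang Q, Kakade SM. Learning mixtures of Gaussians in high dimensions. Symposium on Theory of Computing. 2015.

Grötschel M, Lovász L, Schrijver A. Geometric Algorithms and Combinatorial Optimization. Springer; 1988.

Hall P, Zhou XH. Nonparametric estimation of component distributions in a multivariate mixture. Annals of Statistics. 2003; 31:201–224.

Henry M, Kitamura Y, Salanié B. Partial identification of finite mixtures in econometric models. Quantitative Economics. 2014; 5:123–144.

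Hunter DR, Wang S, Hettmansperger TP. Inference for mixtures of symmetric distributions. Annals of Statistics. 2007; 35:224–251.

Jochmans K, Henry M, Salanié B. Inference on two-component mixtures under tail restrictions. Econometric Theory. 2017; 33:610–635.

Kalavasis A, Kothari PK, Li S, Zampetakis M. Learning mixture models via efficient high-dimensional sparse Fourier transforms. 2026. arXiv:2601.05157.

Kanamori T, Hirose Y, Yamamoto S. Identifiability and estimation for unlabeled finite mixtures under marginal independence. 2026. arXiv:2606.07914.

Katz-Samuels J, Blanchard G, Scott C. Decontamination of mutual contamination models. Journal of Machine Learning Research. 2019; 20(41).

Lasserre JB. Global optimization with polynomials and the problem of moments. SIAM Journal on Optimization. 2001; 11:796–817.

Ledoux M, Talagrand M. Probability in Banach Spaces. Springer; 1991.

Nascimento JMP, Bioucas-Dias JM. Vertex component analysis: a fast algorithm to unmix hyperspectral data. IEEE Transactions on Geoscience and Remote Sensing. 2005; 43:898–910.

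Natarajan N, Dhillon IS, Ravikumar P, Tewari A. Learning with noisy labels. Advances in Neural Information Processing Systems. 2013.

Steinhardt J, Liang P. Unsupervised risk estimation using only conditional independence structure. Advances in Neural Information Processing Systems. 2016.

Wang Y, Chen H, Zeng D, Mauro C, Duan N, Shear MK. Auxiliary marker-assisted classification in the absence of class identifiers. Journal of the American Statistical Association. 2013; 108:553–565.

## APPENDIX

### Preliminary results

Let $T$ be a complex linear functional on cubic forms in $w$. Write $T_{abc}=T(w_aw_bw_c)$ and $|T|_{\mathcal T}=\max_{t\in\mathcal T}|T(Q_t)|$. For $\|t\|_1\le1/2$, condition (c.2) gives
$$\lambda_{ab}(t):=\frac{\phi_b(t)^2\phi_a(2t)}{\phi_a(t)^2\phi_b(2t)}\in[1/8,\,8].$$
Theorems 1a and 2 rest on the following inequality.

**Proposition 1**—Assume (c.2) and (c.4), and use either design. With probability at least $1-\eta$, there are $t_{ab}\in\mathcal T$ such that, for all $T$,
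$$|T_{abc}|\le K|T|_{\mathcal T}\quad(a,b,c\text{ distinct}),\qquad|T_{aab}-\lambda_{ab}(t_{ab})T_{abb}|\le K|T|_{\mathcal T}\quad(a\ne b). \tag{7}$$
Here $K=\{k/(\rho\eta)\}^\kappa$, where $\kappa\ge1$ depends only on $k$ under Design I, and $\kappa\le Cd$ under Design II.

We need two lemmas. In both, $z_1,\dots,z_s$ are independent, and each is uniform on an arc of the unit circle of length $\Delta\le1$. The first is a standard small-value estimate.

**Lemma 1**—Let $P$ be a Laurent polynomial with all exponents in $[-B,B]$, whose largest coefficient has modulus $\|P\|$. For $0<\delta\le1/3$,
$$\Pr\{|P(z)|<\delta^{2Bs}\|P\|\}\le20Bs\delta/\Delta.$$

*Proof.* For $s=1$, write $z^BP(z)=a\prod_j(z-r_j)$ with at most $2B$ factors. Then $\|P\|\le|a|\prod_j(1+|r_j|)$. If $|z-r_j|\ge3\delta$, then
$$\frac{|z-r_j|}{1+|r_j|}\ge\frac{|z-r_j|}{2+|z-r_j|}\ge\delta.$$
Each event $|z-r_j|<3\delta$ confines $z$ to an arc of length at most $3\pi\delta\le10\delta$. This proves the case $s=1$. For general $s$, expand $P$ in powers of $z_s$. Apply the induction hypothesis to a coefficient of norm $\|P\|$, and then apply the case $s=1$ conditionally. ∎

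**Lemma 2**—Let $\mathcal V\subset\{-2,\dots,2\}^s$, and let $f_{l\nu}$, for $0\le l\le u$ and $\nu\in\mathcal V$, be fixed linear forms on $\mathbb C^u$. Put $G_l=\sum_\nu z^{5^l\nu}f_{l\nu}$. There is an index $l^*$, not depending on $z$, such that with probability at least $1-\eta$,
$$|f_{l^*\nu}(x)|\le\{2/(\Delta\eta)\}^{C(s,u)}\max_l|G_l(x)|\qquad\text{for all }\nu\text{ and }x.$$
The constant $C(s,u)$ does not depend on the forms.

*Proof.* We use a maximal volume argument, and may assume that some form is nonzero. Consider linearly independent families $f_{l_1\nu_1},\dots,f_{l_v\nu_v}$ with distinct indices $l_j$. Take $v$ as large as possible. Among families of that size, choose one whose wedge product has the largest norm $V$, in the maximum norm on coordinates. Since $v\le u$, some index $l^*$ is unused.

Let $\Omega=G_{l_1}\wedge\dots\wedge G_{l_v}$. Expansions in base 5 with digits $-2,\dots,2$ are unique, so different terms in the expansion of $\Omega$ carry different monomials in $z$. Some coordinate of $\Omega$ therefore has a coefficient of modulus $V$. Apply Lemma 1 with $B=5^{u+1}$ and $\delta=\Delta\eta/(20Bs)$. With probability at least $1-\eta$, the norm of $\Omega$ is at least $\delta^{2Bs}V$.

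By the maximality of $v$, every term in the expansion of $f_{l^*\nu}\wedge\Omega$ vanishes. Hence $f_{l^*\nu}=\sum_ja_jG_{l_j}$ for some scalars $a_j$. Now $a_j\Omega$ equals $\Omega$ with its $j$th factor replaced by $f_{l^*\nu}$. That product expands into at most $5^{su}$ wedges with distinct indices, each of norm at most $V$. Thus $|a_j|\le5^{su}\delta^{-2Bs}$, and the lemma follows. ∎

*Proof of Proposition 1.* Let $\mathcal V$ be the set of nonzero vectors $\pm(e_a+e_b-2e_c)$, so that $|\mathcal V|=k^2(k-1)$. Write $\mu(\nu)=\sum_j\nu_j\mu_j$. Expanding $Q_t$ and collecting terms gives
$$2i\,T(Q_t)=2i\sum_{a,b,c}T_{abc}\,\phi_a(t)\phi_b(t)\phi_c(2t)\sin\{t\cdot(\mu_a+\mu_b-2\mu_c)\}=\sum_{\nu\in\mathcal V}e^{it\cdot\mu(\nu)}f_\nu(t;T). \tag{8}$$
The linear form $f_\nu(t;\cdot)$ does not involve $\mu$. It depends only on the one or two coordinates $T_{abc}$ for which $\{a,b,c\}$ is the support of $\nu$. In particular, for distinct indices,
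$$\begin{aligned}f_{e_a+e_b-2e_c}(t;T)&=2\phi_a(t)\phi_b(t)\phi_c(2t)\,T_{abc},\\ f_{2e_a-2e_b}(t;T)&=\phi_a(t)^2\phi_b(2t)\,\{T_{aab}-\lambda_{ab}(t)T_{abb}\}.\end{aligned} \tag{9}$$

*Design I.* Apply Lemma 2 with $s=k$, $u=k^3$, $z_j=e^{i\omega\mu_{j1}}$, $\Delta=\omega\rho$ and $f_{l\nu}=f_\nu(\omega5^le_1;\cdot)$. By (8), $\max_l|G_l(T)|=2|T|_{\mathcal T}$. Then (9) gives (7).

*Design II.* Here we first remove all but boundedly many terms of (8). Put $\Delta=\omega\rho$ and $\eta'=\eta/k^3$. The minimality of $d$ gives $2^{d-1}<N^4$, so $d\le C\log k$.

Fix one group of coordinates and one of the vectors $\nu^0$ appearing in (9). List its support $S$ as $a_1,a_2,a_3$, with $a_3=a_1$ if $|S|=2$. If $|S|=3$, call every $T$ admissible. If $|S|=2$, call $T$ admissible when its coordinates with three distinct indices vanish.

*Claim.* Let $K_1=\{k/(\rho\eta)\}^{Cd}$. There is a random linear form $\Gamma$ in the coordinates of $T$ with index set $S$, which depends on $\mu$ only through this group and has coefficients at most $K_1$ in modulus. For each fixed $T^0$, with probability at least $1-\eta'$,
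$$|\Gamma(T)|\le K_1|T|_{\mathcal T}\ \text{ for all admissible }T,\qquad|\Gamma(T^0)|\ge K_1^{-1}\min_{t\in\mathcal T}|f_{\nu^0}(t;T^0)|. \tag{10}$$

To prove the claim, use (2) to regard $f^0_\nu=f_\nu$ as a function of $(\alpha_1,\alpha_2,\alpha_3,l;T)$. For $r=1,2,3$, sum out $\alpha_r$ by setting
$$f^r_\nu=\sum_{\alpha_r\in\mathcal A_r}\zeta_r(\alpha_r)\,e^{i\omega\alpha_r\cdot\mu(\nu)}f^{r-1}_\nu.$$
We choose the weights $\zeta_r$ so that $f^r_\nu\equiv0$ whenever $\nu_{a_r}=0$. There is one homogeneous linear equation for each such $\nu$, each relevant coordinate of $T$, and each value of the remaining arguments. The number of equations is at most
$$6k^3\prod_{r'>r}|\mathcal A_{r'}|<|\mathcal A_r|.$$
So there is a solution with $\max|\zeta_r|=1$, which we take to be a measurable function of the equations. These equations involve $\mu$ only through the earlier blocks and through block $J_r$ of the classes other than $a_r$. Consequently, $\zeta_r$ and $f^{r-1}_{\nu^0}$ do not depend on the variables $z_j=e^{i\omega\mu_{a_rj}}$, $j\in J_r$.

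Condition on all other coordinates of $\mu$, and pick $\alpha$ with $|\zeta_r(\alpha)|=1$. Condition also on the $z_j$ outside the support of $\alpha$. At $T^0$ and at any value of the remaining arguments, $f^r_{\nu^0}$ is now a Laurent polynomial in $d$ variables with exponents in $[-2,2]$. Since $\nu^0_{a_r}\ne0$, the term indexed by $\alpha$ contains all $d$ variables, and no other term does. Its coefficient has modulus at least $\min|f^{r-1}_{\nu^0}(\cdot\,;T^0)|$.

Apply Lemma 1, with a union bound over the three steps and the at most $3N^3$ values of the remaining arguments. For $\delta=\eta'\Delta/(720N^3d)$, with probability at least $1-\eta'/2$,
$$\min_l|f^3_{\nu^0}(l;T^0)|\ge\delta^{12d}\min_{t\in\mathcal T}|f_{\nu^0}(t;T^0)|. \tag{11}$$

By construction, $f^3_\nu=0$ unless the support of $\nu$ contains $S$. For admissible $T$, (8) therefore gives
$$2i\sum_{\alpha_1,\alpha_2,\alpha_3}\zeta_1(\alpha_1)\zeta_2(\alpha_2)\zeta_3(\alpha_3)\,T(Q_t)=\sum_{\operatorname{supp}\nu=S}e^{i\omega5^l\mu(\nu)_{j_0}}f^3_\nu(l;T),\qquad l=0,1,2.$$
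The left side has modulus at most $2N^7|T|_{\mathcal T}$. The forms $f^3_\nu$ involve at most two coordinates of $T$, have coefficients at most $2N^7$, and do not depend on coordinate $j_0$ of the centres. Conditionally on the three blocks, apply Lemma 2 with $s=|S|$, $u=2$ and failure probability $\eta'/2$. Together with (11), this proves the claim for $\Gamma=f^3_{\nu^0}(l^*;\cdot)$.

For distinct $a,b,c$, use the claim with $\nu^0=e_a+e_b-2e_c$ and $T^0_{abc}=1$. Since $\Gamma(T)=T_{abc}\Gamma(T^0)$, (9) and (10) give
$$|T_{abc}|\le4K_1^2|T|_{\mathcal T}.$$
Let $T'$ be $T$ with all such coordinates set to zero. By (8), $|T'|_{\mathcal T}\le(1+4k^3K_1^2)|T|_{\mathcal T}$.

Now take $\nu^0=2e_a-2e_b$ and write $(x_1,x_2)=(T_{aab},T_{abb})$. Use the claim in the first group with $T^0=(1,0)$. Then $|\Gamma(1,0)|\ge1/(8K_1)$, so $\lambda'=-\Gamma(0,1)/\Gamma(1,0)$ satisfies
$$|x_1-\lambda'x_2|\le8K_1^2|T'|_{\mathcal T}.$$
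The number $\lambda'$ is independent of the second group. We may therefore use the claim there with $T^0=(\lambda',1)$, obtaining a form $\Gamma'$. By (9) and (10), for some $t_{ab}\in\mathcal T$,
$$|\Gamma'(\lambda',1)|\ge|\lambda'-\lambda_{ab}(t_{ab})|/(8K_1).$$
On the other hand,
$$|x_2\Gamma'(\lambda',1)|=|\Gamma'(x_1,x_2)-(x_1-\lambda'x_2)\Gamma'(1,0)|\le9K_1^3|T'|_{\mathcal T}.$$
The last three displays give $|x_1-\lambda_{ab}(t_{ab})x_2|\le80K_1^4|T'|_{\mathcal T}$. The claim was used at most $k^3$ times, so (7) holds with probability at least $1-\eta$. ∎

### Proof of Theorem 1

*Part a.* Apply Proposition 1 with Design I to each of the markers $Z/r$, $r=1,2,\dots$. Let $\eta\to0$ and cover $\mathbb R^{mk}$ by countably many cubes. For almost every $\mu$ and every $r$, (7) then holds for $Z/r$ with some finite $K$.

Suppose that $\sum_jw_jF_j$ is symmetric, and let $T$ be evaluation at $w$. Then $|T|_{\mathcal T}=0$, so $w$ has at most two nonzero entries. If $w_a$ and $w_b$ are both nonzero, then $w_a/w_b=\lambda_{ab}(t_r/r)$ for some $t_r$ with $\|t_r\|_1\le1/2$. Letting $r\to\infty$ gives $w_a=w_b$. Thus $w$ is a multiple of some $e_a$ or $e_a+e_b$. The zero measure is symmetric and has total mass zero, so the $F_j$ are linearly independent.

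It remains to treat $w=e_a+e_b$, and we may assume $\mu_a\ne\mu_b$. With $x=t\cdot(\mu_a-\mu_b)$,
$$Q_t(w)=\{\phi_a(t)^2\phi_b(2t)-\phi_b(t)^2\phi_a(2t)\}\sin2x+2\phi_a(t)\phi_b(t)\{\phi_b(2t)-\phi_a(2t)\}\sin x.$$
If $\phi_a(2t)\ne\phi_b(2t)$ for some $t$ with $\|t\|_1\le1/2$, this is nonzero for almost every $\mu$, and $F_a+F_b$ is not symmetric. Otherwise,
$$\chi_w(t)=2\phi_a(t)\cos(x/2)\,e^{it\cdot(\mu_a+\mu_b)/2}$$
near zero, so the only possible centre of symmetry is $(\mu_a+\mu_b)/2$. Symmetry about that point means that $\{\phi_a(t)-\phi_b(t)\}\sin(x/2)=0$ for all $t$. By continuity, $\phi_a=\phi_b$.

*Part b.* Let $\sum_jw_jF_j$ be symmetric about $z_0$. Put $u_j=\mu_j-z_0$ and $J=\{j:w_j\ne0,\ u_j\ne0\}$. Then
$$\sum_{j\in J}w_j\phi_j(t)\sin(t\cdot u_j)=0\qquad\text{for all }t. \tag{12}$$
The centres are distinct, so $w$ is a multiple of some $e_a$ if $J$ is empty. Assume that it is not.

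Consider the group of integer relations $\sum_{j\in J}\nu_ju_j=0$. By hypothesis, $\nu\mapsto\sum_j\nu_j$ is injective on it, so it is generated by one vector $\nu$, possibly zero. By Kronecker's theorem, the points $(t\cdot u_j)_{j\in J}$ are dense modulo $2\pi$ in $\{x:\nu\cdot x\in2\pi\mathbb Z\}$. By (12) and the positivity of the $\phi_j$, this set misses the open box $\{0<\operatorname{sign}(w_j)x_j<\pi,\ j\in J\}$. Hence $\nu\ne0$.

On that box $\nu\cdot x$ fills an interval of length $\pi\|\nu\|_1$, so $\|\nu\|_1\le2$. The $u_j$, $j\in J$, are distinct and nonzero, which leaves only $\nu=\pm(e_a+e_b)$, that is, $u_a=-u_b$.

Now restrict $t$ by $t\cdot u_a\in2\pi\mathbb Z$. The terms $a$ and $b$ of (12) vanish. The remaining angles are dense in their torus, because the $u_j$, $j\in J\setminus\{b\}$, satisfy no integer relation. Positivity therefore forces $J=\{a,b\}$. Then (12) gives $w_a\phi_a=w_b\phi_b$, so $w_a=w_b$ and $\phi_a=\phi_b$. No $u_j$ is zero, since that would give $\mu_a+\mu_b=2\mu_j$. Hence $w$ is a multiple of $e_a+e_b$. Linear independence follows as in part a.

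*Part c.* By (1), the law of $(X,Z)$ determines the span of the $F_j$. For regular $\mu$, the $F_j$ are the extreme points of the convex hull of the symmetric probability measures in this span. They are thus determined up to order. By linear independence, (1) then determines every $\Pr(X\in B,D=j)$.

In any other $k$-class model with (c.1) and the same law of $(X,Z)$, the $k$ marker distributions must form a basis of the same span. If they are symmetric and the $\phi_j$ are pairwise different, they can only be the $F_j$. ∎

### Proof of Theorem 2

Take $\kappa$ and $K$ from Proposition 1, and work on the event (7). Write $O^*(x)$ for a quantity of modulus or norm at most $\Lambda^Cx$. Each of $k,q,K,1/\tau,1/\eta$ is $O^*(1)$, and $\varepsilon=O^*(n^{-1/2})$. By the choice of $C$ in $n\ge\Lambda^C$, we may assume that $\varepsilon$ is below any prescribed absolute power of $1/\Lambda$.

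*Step 1: $H$ is well conditioned.* Given $w\in\mathbb R^k$ and $a\ne b$, let $T(G)=w\cdot\nabla G(e_a)$. Then $T_{aab}=w_b$ and $T_{abb}=0$. Also,
$$|T(Q_t)|\le2|\chi_w(t)|+|\chi_w(2t)|\le3\|Hw\|.$$
By (7), $|w_b|\le3K\|Hw\|$ for every $b$. Hence $\sigma_k(H)\ge1/(3K\sqrt k)$.

*Step 2: the subspace is accurate.* By (c.1), $E\widehat W=W:=HM^T$. The expected squared Frobenius norm of $\widehat W-W$ is at most $q/n$. So $\|\widehat W-W\|\le\tau\varepsilon/2$ with probability at least $1-\eta$. Since $W$ has rank at most $k$,
$$\|(I-UU^T)W\|\le\|(I-UU^T)\widehat W\|+\|\widehat W-W\|\le2\|\widehat W-W\|\le\tau\varepsilon.$$
Put $A=U^TH=(v_1,\dots,v_k)$. By (c.3), $\|UA-H\|\le\varepsilon$. It follows that
$$\sigma:=\sigma_k(A)\ge\frac1{6K\sqrt k},\qquad\|v_j\|\le\sqrt q.$$

*Step 3: $\mathcal K$ contains each $v_j$.* Evaluation at $v_j$ satisfies (3). We have $(He_j)_0=1$, $P_t(He_j)=0$ and $\|Uv_j-He_j\|\le\varepsilon$. Each polynomial $G$ in (4) therefore satisfies $|G(v_j)|\le(1+\varepsilon)^3-1\le7\varepsilon$. The multiplying monomials are at most $q^2$ at $v_j$, so (4) holds.

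*Step 4: $\mathcal K$ is close to the convex hull of the $v_j$.* Let $L$ satisfy (3) and (4), and substitute $x=Aw$. By (3) and the Cauchy–Schwarz inequality, $|L(x^\beta)|\le q^2$ for $|\beta|\le4$. Hence $L(w^\beta)=O^*(1)$. The polynomials $P_t(UAw)-Q_t(w)$ and $(UAw)_0-\sum_jw_j$ have coefficients $O^*(\varepsilon)$. So (4) yields
$$L(w_jQ_t)=O^*(\varepsilon),\qquad L\Big\{w^\beta\Big(\sum_lw_l-1\Big)\Big\}=O^*(\varepsilon)\quad(|\beta|\le3). \tag{13}$$

Apply (7) to the functionals $T(G)=L(w_jG)$. The first inequality shows that $L$ is $O^*(\varepsilon)$ on each quartic monomial containing at least three distinct variables. The second, with $j=a$, gives
$$L(w_a^3w_b)=\lambda_{ab}(t_{ab})L(w_a^2w_b^2)+O^*(\varepsilon).$$
By (3), $L(w_a^4)$ and $L(w_a^2w_b^2)$ are nonnegative. Since $\lambda_{ab}>0$, the value of $L$ on *every* quartic monomial is at least $-O^*(\varepsilon)$. Using (13) again,
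$$L(w_a)=L\Big\{w_a\Big(\sum_lw_l\Big)^3\Big\}+O^*(\varepsilon)\ge-O^*(\varepsilon),\qquad\sum_aL(w_a)=1+O^*(\varepsilon).$$
Thus every point $L(x)=AL(w)$ of $\mathcal K$ lies within a common distance $\varepsilon_1=O^*(\varepsilon)$ of the convex hull of the $v_j$.

*Step 5: all vertices are found.* Put
$$\gamma=\frac{\eta\sigma}{4k^3},\qquad B=\frac{2k^2}\eta,\qquad\varepsilon_2=\Big(1+\frac{4\sqrt qB}\gamma\Big)\varepsilon_1=O^*(\varepsilon).$$
We may assume that $\sqrt k\,\varepsilon_2\le\sigma/2$ and $B\varepsilon_2\le\gamma/2$.

Suppose that, after relabeling, $\|\hat v_j-v_j\|\le\varepsilon_2$ for all $j<r$. The matrix $(\hat v_1,\dots,\hat v_{r-1},v_r,\dots,v_k)$ has least singular value at least $\sigma/2$. Consider the vectors $v_j$ with $j\ge r$ and $v_j\pm v_l$ with $l>j\ge r$. There are at most $k^2$ of them, and each lies at distance at least $\sigma/2$ from the span of $\hat v_1,\dots,\hat v_{r-1}$. The inner product of each with $\xi$ is therefore centred normal with standard deviation at least $\sigma/2$.

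With probability at least $1-\eta/k$, all these inner products have modulus at least $\gamma$, and $\|\xi\|\le B$. In that case $|\xi\cdot v_j|\le B\varepsilon_2\le\gamma/2$ for $j<r$. So $|\xi\cdot v_j|$ is largest at an index $j\ge r$, where it exceeds all other values by at least $\gamma/2$.

By Step 4, $\hat v_r$ is within $\varepsilon_1$ of a convex combination $\sum_l\beta_lv_l$. By Step 3,
$$|\xi\cdot v_j|\le|\xi\cdot\hat v_r|\le|\xi\cdot v_j|-(1-\beta_j)\gamma/2+B\varepsilon_1.$$
Hence $\|\hat v_r-v_j\|\le\varepsilon_1+2\sqrt q(1-\beta_j)\le\varepsilon_2$, which completes the induction.

With total probability at least $1-3\eta$ we obtain $\|\widehat A-A\|\le\sqrt k\,\varepsilon_2$ and $\|\widehat A^{-1}\|\le2/\sigma$. Since $\|h\|\le\sqrt q$ and
$$\int\widehat Y\,dF_j=\widehat A^{-1}v_j=e_j+\widehat A^{-1}(v_j-\hat v_j),$$
this proves (6).

*Step 6: the exponent and the running time.* Suppose that $k\le(2m)^{c_0}$. Once $k$ exceeds a constant depending on $c_0$, we have $\binom{\lfloor m/8\rfloor}{\lceil13c_0\rceil}\ge N^4$. Design II is then available with $d\le\lceil13c_0\rceil$. For each of the finitely many remaining $k$, $\kappa$ is bounded uniformly in $m$ under either design, because $d\le C\log k$.

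Each of the $2k$ semidefinite programs has at most $k^C$ variables and constraints, and its feasible set has radius at most $k^C$. Relax each inequality by $\varepsilon$, allowing the moment matrix in (3) to have eigenvalues down to $-\varepsilon$. Within $\{L(1)=1\}$, the relaxed set contains a ball of radius $\varepsilon k^{-C}$ about each evaluation in Step 3. The ellipsoid method then optimizes over it to accuracy $\varepsilon$ in polynomial time (Grötschel, Lovász and Schrijver 1988). These changes add only $O^*(\varepsilon)$ to the errors in Steps 4 and 5. The other operations are matrix computations of polynomial size. ∎

### Proof of Theorem 3

Let $\pi_j(x)=\Pr(D=j\mid X=x)$. By (c.1) and (6), almost surely,
$$E\{\widehat Y(Z)\mid X\}=\sum_j\pi_j(X)\int\widehat Y\,dF_j=\pi(X)+O^*(n^{-1/2}). \tag{14}$$
Hence $E\widehat R(g)=R(g)+O^*(n^{-1/2})$, uniformly in $g$.

Next, symmetrize $\widehat R-E\widehat R$ separately for each $j$. By the contraction principle (Ledoux and Talagrand 1991, Theorem 4.4), multiplying the terms of a Rademacher sum by numbers of modulus at most $B$ multiplies its expected supremum norm by at most $B$. Therefore
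$$E\sup_g|\widehat R(g)-E\widehat R(g)|\le2k\sup_z\|\widehat Y(z)\|\;\mathfrak R_n,$$
which proves part a.

For part b, the numbers in (5) are nonnegative and sum to one. By (14), uniformly over classifiers,
$$\Pr\{g(X)=\widetilde D\}=\frac{1-\theta}k+\theta\big[\Pr\{g(X)=D\}+O^*(n^{-1/2})\big].$$
Subtract this from the same identity for the Bayes rule for $D$. The difference on the left is at most $\widetilde{\mathcal E}(g)$, and $1/\theta=O^*(1)$. ∎

### Proof of Theorem 4

There are fewer than $k$ monomials of degree below $d_0$ in $m$ variables. So some $a\in\mathbb R^k$ with $\|a\|_1=1$ satisfies $\sum_ja_j\mu_j^{\otimes s}=0$ for $0\le s<d_0$. In particular $\sum_ja_j=0$, and hence $\max_ja_j-\min_ja_j\ge1/k$.

Let $X\in\{0,1,\dots,k\}$, and define two models by
$$\Pr(X=j,D=j)=\frac1{2k},\qquad\Pr(X=0,D=j)=\frac{1\pm a_j}{2k},\qquad j=1,\dots,k.$$
With $\psi(j)=e_j$ and $\psi(0)=0$, both have $M=I/(2k)$.

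By the Cauchy–Schwarz inequality under $N(0,I)$,
$$\Big\|\sum_ja_jF_j\Big\|_{L^1}^2\le\sum_{j,l}a_ja_le^{\mu_j\cdot\mu_l}=\sum_{s\ge d_0}\frac{\|\sum_ja_j\mu_j^{\otimes s}\|^2}{s!}\le4r^{2d_0}.$$
The two laws of $(X,Z)$ are therefore within total variation distance $r^{d_0}/k$. For $n\le r^{-d_0}$, the two laws of the sample are within distance $1/2$.

Whichever class a rule assigns to $X=0$, its excess risks under the two models add up to at least $(\max_ja_j-\min_ja_j)/(2k)\ge1/(2k^2)$. The two expected excess risks of a trained classifier thus add up to at least $1/(4k^2)$, and one of them is at least $1/(8k^2)$. ∎
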